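\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cross}{\operatorname{cr}}
\newcommand{\ediag}{\epsilon^{\mathrm{diag}}}
\newcommand{\egen}{\epsilon^{\mathrm{gen}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FGD}{F_{\mathrm{GD}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{State Size Provably Determines the Optimal In-Context Learner\\ with One Layer of Linear Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
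\maketitle

\begin{abstract}
Linear recurrent layers such as Mamba and DeltaNet are often designed and compared as solvers of a regression problem posed by their context. It has not been known how well the best such layer can do with a given state size, or which algorithm it runs. We answer both questions for noisy Gaussian linear regression with prompt length proportional to the dimension $d$. The transitions may be arbitrary functions of the recent tokens, the state has unlimited precision, and the readout is linear in the state. First, for scalar labels and diagonal transitions with $d^K \ll m \ll d^{K+1}$ state variables, every asymptotically optimal layer implements $K$ steps of gradient descent. Next, we find the optimal loss for general transition matrices. It drops at every integer power of $d$, and no polynomial state size reaches the loss of ridge regression. Finally, for labels of dimension $k = o(d)$, the delta rule is optimal among layers with $o(d^2)$ state variables. For $k = d$, an explicit \textit{two-sided} delta rule with $4d^2$ state variables is strictly better, and is optimal among layers with $o(d^4)$ state variables.
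\end{abstract}

\section{Introduction}

Many recent sequence models replace attention by a recurrence $s_t = A_t s_{t-1} + b_t$ whose coefficients are computed from the input. The transition $A_t$ is diagonal in Mamba \citep{gu2023} and in gated linear attention \citep{yang2024gla}. In DeltaNet, it multiplies a matrix-valued state by a rank-one perturbation of the identity \citep{schlag2021,yang2024delta}, and in DeltaProduct by several of these \citep{siems2025}. A common design principle is that the layer should regress values on keys in context \citep{wang2025}. This has motivated preconditioned versions of the delta rule \citep{tumma2026,zhou2026}, as well as layers which give up linearity in the state and solve a ridge regression problem at readout \citep{vonoswald2025}.

This principle raises a basic question: \textit{among all linear recurrences with a given state size, which is the best in-context learner for linear regression?} For one head of linear self-attention, \citet{mahankali2023} proved that the optimum is one step of gradient descent (GD), as \citet{vonoswald2023} had observed in experiments (see also \citealp{ahn2023,zhang2023}). Their key idea is to exchange the Bayes-optimal predictor for a simpler target. Rotation invariance and sign symmetry make the error of the GD step uncorrelated with everything that the model can output. The loss is then a constant plus the squared distance to the GD step, and the non-convex parameterization no longer matters.

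We apply this idea to linear recurrences. The new difficulty is that the gates are arbitrary nonlinear functions. The possible outputs have dense linear span, so only the Bayes predictor has an error which is exactly uncorrelated with all of them. We show that the correlation can nevertheless be made uniformly small, with a bound that depends only on the state size.

\textbf{Contributions.} We study prompts with $n \approx \alpha d$ examples, inputs in $\R^d$, labels in $\R^k$ and noise variance $\sigma^2 > 0$, as $d \to \infty$. The optimal loss with $m$ state variables is governed by the thresholds
\begin{align} \label{eq:thresholds}
m_K = \begin{cases} d^K & \text{if $K$ is even,} \\ d^K k & \text{if $K$ is odd.} \end{cases}
\end{align}
In \Cref{sec:diag}, we show that when $d^K k \ll m \ll m_{K+1}$, the optimal diagonal recurrence implements $K$ steps of GD on the ridge objective, with explicit step sizes. In particular, for scalar labels and $o(d^2)$ state variables, no gating mechanism improves on a single step of GD in the limit.

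In \Cref{sec:general}, we find the optimal loss over all linear recurrences when $m_K \ll m \ll m_{K+1}$. The optimal predictor is a sum over walks through the prompt which cross each point in time at most $K$ times. Its loss is strictly decreasing in $K$. Hence no polynomial state size attains the Bayes loss, although $d^2 + dk$ state variables suffice to hold a sufficient statistic.

In \Cref{sec:delta}, we solve the first two levels explicitly. The optimum is the delta rule for $K = 1$, and a two-sided delta rule for $K = 2$. If we let $\sigma \to 0$ after $d \to \infty$, the losses of $K$ steps of GD, of the delta rule and of the two-sided delta rule become
\begin{align} \label{eq:low_noise}
\frac{1}{1 + \alpha + \cdots + \alpha^K}\,, \qquad \exp(-\alpha)\,, \qquad \frac{\exp(-\alpha)}{\cosh \alpha}\,.
\end{align}
When keys and values have the same dimension, $m_1 = m_2$. In that case a constant factor more state than DeltaNet uses is enough to double the exponential rate in \Cref{eq:low_noise}, and any further gain needs $\Omega(d^4)$ state variables.

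\textbf{Related Works.} The closest results are those of \citet{li2024} and \citet{li2025}. They relate H3 and gated linear attention, in specific parameterizations, to one step of sample-weighted preconditioned GD, and they characterize the optimal weights. Their data distributions are more general than ours. Our results instead optimize over every choice of gates, features and transition matrices. \citet{cirone2024} and \citet{merrill2024} separate diagonal from dense transitions by the functions that they can express, but do not compute optimal losses.

Another line of work bounds the number of bits kept by a streaming regression algorithm \citep{sharan2019,openai2026}. These bounds allow nonlinear updates, and they determine or bound sample complexities up to constants when the memory is $O(d^2)$ bits. The obstruction that we study is different. It comes from linearity in the state, and it persists with exact real arithmetic and any polynomial state size.

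Several of our tools have earlier sources. The use of rank across a cut is due to \citet{nisan1991}, and the alternating cut for a product of matrices is due to \citet{nisan1996}. \citet{khrulkov2018} use such ranks to compare recurrent and shallow networks. Our recursion over walks is Gaussian belief propagation on a tree \citep{malioutov2006}. Tree-indexed polynomials, and certificates expanded in the underlying independent variables, appear in the low-degree estimation bounds of \citet{montanari2022} and \citet{sohn2025}; our predictors have no degree bound. The loss of optimally tuned GD \citep{honig2001,pedregosa2020} and the learning curves of tuned online rules \citep{opper1998} are also known. What is new for these two algorithms is their optimality among linear recurrences.

\section{Setup} \label{sec:setup}

\textbf{Linear Regression Data Distribution.} For each prompt we draw $\Theta \in \R^{d \times k}$ with i.i.d.\ $\calN(0, 1/d)$ entries. The inputs $x_1, \ldots, x_n$ and the query $q$ are i.i.d.\ $\calN(0, I_d)$. The labels are $y_t = \Theta^\top x_t + \sigma z_t$, with independent $z_t \sim \calN(0, I_k)$. The $t^{\textup{th}}$ token is $v_t = (x_t, y_t)$.

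\textbf{One Layer of Linear Recurrence.} A linear recurrence with $m$ states starts from a deterministic $s_0 \in \R^m$ and computes
\begin{align}
s_t = A_t s_{t-1} + b_t \quad (1 \le t \le n)\,, \qquad F = H s_n \,.
\end{align}
Here $A_t \in \R^{m \times m}$ and $b_t \in \R^m$ are arbitrary measurable functions of $t$ and the tokens $v_{t-h}, \ldots, v_t$. The readout $H \in \R^{k \times m}$ is an arbitrary measurable function of $q$ and the last $h$ tokens. The window $h \geq 0$ accounts for short convolutions or local attention below the recurrence. The number $m$ counts the scalar state variables of all heads together. A skip connection from the query costs one more state.\footnote{Since the token maps are arbitrary, they can whiten the inputs. Our optimal losses are therefore unchanged if $x_t, q \sim \calN(0, \Sigma)$ and the columns of $\Theta$ are $\calN(0, \Sigma^{-1}/d)$, for a fixed $\Sigma \succ 0$.}

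We call the recurrence \textit{diagonal} if all the $A_t$ are block diagonal with respect to one fixed partition into blocks of size at most a constant $B$. Taking $B = 2$ allows complex gates. Our diagonal constructions only use $B = 1$.

\textbf{Loss Function.} A \textit{predictor} is a square-integrable $\R^k$-valued function $F$ of the tokens and the query. Its loss is
\begin{align}
L(F) = \frac{1}{k} \E \|F - \Theta^\top q\|_2^2 \,.
\end{align}
We write $\OPT(m)$ and $\OPT_{\mathrm{diag}}(m)$ for the infimum of $L$ over all recurrences, and over diagonal recurrences, with $m$ states.

It is convenient to draw an independent uniform index $o \in [k]$, let $w$ be column $o$ of $\Theta$, and identify $F$ with the scalar random variable $F_o$. With $\ip{f}{g} = \E[fg]$ and $\|f\|^2 = \ip{f}{f}$, we have $L(F) = \|F - w^\top q\|^2$. Since $L(0) = 1$, only predictors with $\|F\| \le 2$ matter for the infima.

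\textbf{Additional Notation.} Limits are taken as $d \to \infty$, with $n/d \to \alpha \in (0, \infty)$, $h/d \to 0$, $1 \le k \le d$, and $\sigma > 0$ fixed. A sequence of recurrences is \textit{asymptotically optimal} if its loss exceeds the infimum over its class by $o(1)$. Constants $C$ depend only on $\alpha, \sigma, K$. Constants $C_M$ may also depend on $B$ and on an integer $M$ introduced below. We use the Marchenko--Pastur theorem in the following form \citep{bai2010}. If $X \in \R^{N \times d}$ is standard Gaussian and $N/d \to a > 0$, then for every polynomial $P$, $\frac1d \tr P(X^\top X/d)$ converges in $L^2$ to $\int P \, d\mu_a$, where
\begin{align} \label{eq:mp}
\mu_a(ds) = (1-a)_+ \, \delta_0(ds) + \frac{\sqrt{(4a - (s - 1 - a)^2)_+}}{2 \pi s} \, ds \,.
\end{align}
The first three moments of $\mu_a$ are $a$, $a + a^2$ and $a + 3a^2 + a^3$.

\section{Main Result for Diagonal Recurrences} \label{sec:diag}

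Define
\begin{align} \label{eq:ediag}
\ediag_0 = 1 \,, \qquad \frac{1}{\ediag_{K+1}} = 1 + \frac{\alpha}{\sigma^2 + \ediag_K} \,.
\end{align}

\begin{theorem}[Optimal Diagonal Recurrence] \label{thm:diag}
Fix $K \geq 1$ and suppose $2k(2d)^K \le m = o(m_{K+1})$. Then $\OPT_{\mathrm{diag}}(m) \to \ediag_K$. Moreover, every asymptotically optimal sequence $F$ of diagonal recurrences satisfies $\|F - \FGD\| \to 0$. Here $\FGD = \widehat\Theta^\top q$, and $\widehat\Theta$ is the result of $K$ steps of GD, started at $0$, on the objective $\frac{1}{2d} \sum_t \|y_t - \widehat\Theta^\top x_t\|_2^2 + \frac{\sigma^2}{2} \|\widehat\Theta\|_F^2$, with step sizes
\begin{align} \label{eq:steps}
\eta_i = \Big(1 + \alpha + \sigma^2 + 2 \sqrt{\alpha} \cos \frac{i \pi}{K+1}\Big)^{-1} \,, \qquad i = 1, \ldots, K \,.
\end{align}
\end{theorem}

We begin with the construction. Gates allow a diagonal recurrence to multiply sums over the prompt.

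\begin{lemma} \label{lem:product}
Let $\chi_0 : \R^d \to \R^k$ be linear and let the $\chi_{i,t}$ be real polynomials. Then $\chi_0(q) \prod_{i=1}^\ell \sum_{t=1}^n \chi_{i,t}(v_t)$ is an $L^2$ limit of diagonal recurrences with $2^\ell$ states.
\end{lemma}

\begin{proof}[Proof of \Cref{lem:product}]
Consider $\chi_0(q) \, \theta^{-\ell} \prod_{i} \big( \prod_t (1 + \theta \chi_{i,t}(v_t)) - 1 \big)$. This is a polynomial in $\theta$ with square-integrable coefficients, so it converges to the desired predictor as $\theta \to 0$. Expanding the product over $i$ gives one term for each $I \subseteq [\ell]$. That term is computed by one state, with $s_0 = 1$, $b_t = 0$ and gate $\prod_{i \in I} (1 + \theta \chi_{i,t}(v_t))$.
\end{proof}

Let $S = \frac1d \sum_t x_t x_t^\top$ and $G = \frac1d \sum_t x_t y_t^\top$. Then $\FGD$ is a linear combination of the predictors $G^\top S^{\ell - 1} q$ with $1 \le \ell \le K$. In coordinates, each of these is a sum of $k d^\ell$ products as in \Cref{lem:product}. Hence $\FGD$ is a limit of diagonal recurrences with $\sum_{\ell = 1}^K k (2d)^\ell \le 2k(2d)^K$ states. Its loss is given by a standard calculation, which we include in \Cref{app:diag}.

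\begin{lemma} \label{lem:gd}
$L(\FGD) \to \ediag_K$.
\end{lemma}

The main work is the lower bound. We will compare every recurrence with a reference predictor, which we define generally enough to use again in \Cref{sec:general}.

\textbf{Chunks and Words.} Fix an integer $M$ and let $a = \alpha/M$. Divide the prompt into $M$ consecutive \textit{periods} of $\lfloor n/M \rfloor$ tokens, adding the remainder to the last period. The first $N = \lfloor n/M \rfloor - h$ tokens of period $j$ form \textit{chunk} $j$. The other $o(d)$ tokens are \textit{gap tokens}. Once the gap tokens are fixed, the transitions in period $j$ depend only on chunk $j$, and $H$ depends only on $q$. Let $a_d = N/d$, so that $a_d \to a$. With sums over chunk $j$, define
\begin{align}
S_j = \frac1d \sum_t x_t x_t^\top \,, \qquad W_j = S_j - a_d I \,, \qquad G_j = \frac1d \sum_t x_t y_t^\top \,, \qquad \zeta_j = \frac1d \sum_t z_{t,o} \, x_t \,.
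\end{align}
A \textit{word} is a finite sequence $p = (j_1, \ldots, j_\ell)$ of letters from $[M]$. It is \textit{simple} if its letters are distinct. We write $|p| = \ell$, and $pj$ for $p$ followed by $j$. Set
\begin{align}
u_p = W_{j_\ell} \cdots W_{j_1} q \,, \qquad Z_{pj} = \zeta_j^\top u_p \,,
\end{align}
with $u_\emptyset = q$. We view $p$ as a walk which starts at the query, placed at $j_0 = M+1$. For $J \subseteq [M]$, let $\cross(p, J)$ be the number of $i \in [\ell]$ such that exactly one of $j_{i-1}, j_i$ lies in $J$. The last letter of $p$ lies in $J$ if and only if this number is odd. The \textit{width} of $p$ is $\max_{r \in [M]} \cross(p, [r])$, which is at most $|p|$.

\textbf{The Reference Predictor.} A \textit{tree} $\calT$ is a finite nonempty set of words which is closed under taking prefixes. Define numbers $\epsilon_p$ starting from the leaves, and then $c_p$ and $\lambda_p$ starting from the root, by
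\begin{align} \label{eq:tree}
\frac{1}{\epsilon_p} = 1 + a \sum_{j :\, pj \in \calT} \frac{1}{\sigma^2 + \epsilon_{pj}} \,, \qquad c_\emptyset = -1 \,, \qquad \lambda_p = - \epsilon_p c_p \,, \qquad c_{pj} = \frac{\lambda_p}{\sigma^2 + \epsilon_{pj}} \,.
\end{align}
Let $\calP$ be the set of simple words in $\calT$. Let $\partial \calP$ be the set of simple words $pj \notin \calT$ with $p \in \calP$. The reference predictor and its error are
\begin{align}
F^* = \sum_{pj \in \calP} c_{pj} \, G_j^\top u_p \,, \qquad R = w^\top q - F^* \,.
\end{align}
For diagonal recurrences we use the tree of all words of length at most $K$. For this tree, $\epsilon_p = \ediag_{K - |p|}$. The following lemma plays the role of Lemma 2 of \citet{mahankali2023}.

\begin{lemma} \label{lem:replace}
Let $\calT$ consist of all words of length at most $K$, and suppose $d^K k + m = o(m_{K+1})$. For each fixed $M$,
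\begin{align} \label{eq:replace}
\limsup_{d \to \infty} \, \sup_F \, \Big| L(F) - \epsilon_\emptyset - \|F - F^*\|^2 \Big| \le \frac{C}{\sqrt{M}} \,,
\end{align}
where $F$ ranges over $F^*$ and all diagonal recurrences with $m$ states and $\|F\| \le 2$.
\end{lemma}

\textbf{Proof Strategy for \Cref{lem:replace}.} We need $R$ to be nearly uncorrelated with every recurrence in the class. We first remove a part of $R$ which is uncorrelated with every predictor. The coefficients in \Cref{eq:tree} are chosen so that, up to a small error, only the walks just outside the tree remain.

\begin{lemma} \label{lem:residual}
Let $\calT$ be any tree whose words have width at most $K$. Then
\begin{align}
R = R_0 + \frac{1}{\sigma} \sum_{pj \in \partial \calP} \lambda_p Z_{pj} + R_1 \,,
\end{align}
where $\ip{R_0}{F} = 0$ for every predictor $F$, and $\limsup_{d \to \infty} \|R_1\| \le C/\sqrt{M}$.
\end{lemma}

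Next, we show that a small state cannot correlate with a walk which crosses a cut many times. Given $J \subseteq [M]$, call the variables $(x_t, z_t)$ in the chunks of $J$ the \textit{left} variables. Call those in the other chunks, together with $q$ and $o$, the \textit{right} variables. A predictor has \textit{$J$-rank at most $r$} if, for each fixed value of $\Theta$ and the gap tokens, it is a sum of $r$ products of a function of the left variables and a function of the right variables. Conditioning on $\Theta$ makes the tokens independent, which is why we can allow gates that depend on the labels.

\begin{lemma} \label{lem:rank}
Let $p$ be a simple word with $\kappa = \cross(p, J) \geq 1$. If the predictor $F$ has $J$-rank at most $r$, then $|\ip{F}{Z_p}| \le C_M \sqrt{r / m_\kappa} \, \|F\|$.
\end{lemma}

\textbf{Overview of Proof of \Cref{lem:residual} and \Cref{lem:rank}.} The term $R_0$ is the inner product of the posterior score of $w$ with a vector computed from the inputs, so it has mean zero given the prompt. The term $R_1$ collects walks which visit a chunk twice, and these have total squared norm $O(1/M)$. For \Cref{lem:rank}, each crossing contributes an index in $[d]$ which is shared by the two sides. The index $o$ is shared too when the label and the query are on opposite sides. Rotation invariance spreads $Z_p$ evenly over the $m_\kappa$ values of these indices, so its singular values are $O(m_\kappa^{-1/2})$. The full proofs are in \Cref{app:diag}.

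\begin{proof}[Proof of \Cref{lem:replace}]
We use only two properties of the class and the tree.
\begin{enumerate}
\item[(a)] For each $p \in \partial \calP$ there is a set $J$ with $\cross(p, J) = K+1$, such that every recurrence in the class with $m$ states has $J$-rank at most $C_M (m+1)$.
\item[(b)] $F^*$ is an $L^2$ limit of recurrences in the class with $o(m_{K+1})$ states.
\end{enumerate}
For (a), $p$ is simple and has length $K+1$, so we can take $J = \{j_1, j_3, \ldots\}$. Append a constant coordinate to each diagonal block of the state. Given the gap tokens, the output of one block is a row vector depending on $(q, o)$, times $T_M \cdots T_1$, times a constant vector. Here $T_j$ has size at most $B+1$ and depends only on chunk $j$. Expanding the matrix product shows that the $J$-rank is at most $m (B+1)^{M+1}$. Property (b) follows from \Cref{lem:product}, with $C_M d^K k$ states.

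By (a), \Cref{lem:residual} and \Cref{lem:rank}, there is a sequence $\delta_d$ with $\limsup \delta_d \le C/\sqrt{M}$ such that
\begin{align} \label{eq:orth}
|\ip{R}{F}| \le \delta_d \|F\|
\end{align}
for every predictor $F$ in the class. This applies to any state size which is $o(m_{K+1})$, and it passes to $L^2$ limits. By (b), we may therefore take it to hold for $F^*$ as well. Then $\|F^*\|^2 = \ip{F^*}{w^\top q} - \ip{F^*}{R}$ gives $\|F^*\| \le 1 + \delta_d$.

If $pj$ is simple and $p$ is nonempty, then $G_j^\top u_p$ is linear in the centered matrix $W_{j_1}$, so it is orthogonal to $w^\top q$. Also $\ip{G_j^\top q}{w^\top q} = a_d$. Thus, by \Cref{eq:tree},
\begin{align}
\ip{R}{w^\top q} = 1 - a_d \sum_{j :\, (j) \in \calT} c_{(j)} \longrightarrow 1 - \epsilon_\emptyset \Big( \frac{1}{\epsilon_\emptyset} - 1 \Big) = \epsilon_\emptyset \,.
\end{align}
Expanding $L(F) = \|R + F^* - F\|^2$ and using $\|R\|^2 = \ip{R}{w^\top q} - \ip{R}{F^*}$, we obtain
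\begin{align}
L(F) = \ip{R}{w^\top q} + \|F - F^*\|^2 + \ip{R}{F^*} - 2 \ip{R}{F} \,.
\end{align}
\Cref{eq:orth} bounds the last two terms, which proves the lemma.
\end{proof}

\textbf{Finishing the Proof of \Cref{thm:diag}.} Letting $M \to \infty$ in \Cref{lem:replace} gives $\liminf \OPT_{\mathrm{diag}}(m) \geq \ediag_K$. Our construction gives a diagonal recurrence $F'$ with $m$ states and $\|F' - \FGD\| \le 1/d$, so \Cref{lem:gd} gives the matching upper bound. Now let $F$ be asymptotically optimal. We have
\begin{align} \label{eq:parallelogram}
\frac14 \|F - F'\|^2 = \frac{L(F) + L(F')}{2} - L\Big( \frac{F + F'}{2} \Big) \,.
\end{align}
The average is a diagonal recurrence with $2m = o(m_{K+1})$ states, so its loss is at least $\ediag_K - o(1)$. Hence $\|F - F'\| \to 0$. \qed

\section{Results for General Transition Matrices} \label{sec:general}

We now allow arbitrary matrices $A_t$. The rank bound is then available for cuts which separate the past from the future, so the width of a walk takes the place of its length.

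Let $\calT_{K,M}$ be the tree of all words of width at most $K$ in which consecutive letters differ. Each step crosses at least one of the $M$ cuts $[r]$, so these words have length at most $KM$. Let $\egen_{K,M}$ be the value of $\epsilon_\emptyset$ in \Cref{eq:tree} for this tree. It does not depend on $d$ or $k$.

\begin{theorem}[Optimal Loss for General Linear Recurrences] \label{thm:general}
For each $K \geq 0$, the limit $\egen_K = \lim_{M \to \infty} \egen_{K,M}$ exists, and $|\egen_K - \egen_{K,M}| \le C/\sqrt{M}$. If $m / m_K \to \infty$ and $m = o(m_{K+1})$, then $\OPT(m) \to \egen_K$. Moreover, $\egen_{K+1} < \egen_K$ for every $K$.
\end{theorem}

The theorem rests on the following counterpart of \Cref{lem:replace}. Both are proved in \Cref{app:general}.

\begin{lemma} \label{lem:replace_general}
Let $\calT = \calT_{K,M}$. Then $F^*$ is a linear recurrence with at most $C_M m_K$ states. If $m_K + m = o(m_{K+1})$, then \Cref{eq:replace} holds with $F$ ranging over $F^*$ and all linear recurrences with $m$ states and $\|F\| \le 2$.
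\end{lemma}

The Bayes-optimal predictor is ridge regression. Its loss converges to the positive fixed point $\epsilon_\infty$ of \Cref{eq:ediag} \citep[see][]{dicker2016}. Taking $k = 1$ in \Cref{thm:diag} and \Cref{thm:general} gives $\epsilon_\infty \le \egen_K \le \ediag_K$. Since $\ediag_K$ decreases to $\epsilon_\infty$, so does $\egen_K$. However, it never gets there.

\begin{corollary} \label{cor:bayes}
If $m$ is bounded by a polynomial in $d$, then $\liminf \OPT(m) > \epsilon_\infty$.
\end{corollary}

\begin{proof}
Choose an even $K$ with $m \le d^K$ for large $d$. Then $m_K + m = o(m_{K+1})$. By \Cref{lem:replace_general} and \Cref{thm:general}, $\liminf \OPT(m) \geq \egen_K > \egen_{K+1} \geq \epsilon_\infty$.
\end{proof}

By contrast, the layer of \citet{vonoswald2025} can store $S$ and $G$ and compute the ridge prediction with a nonlinear readout. \Cref{cor:bayes} shows that, within one layer, no polynomial increase in state size can replace this nonlinearity.

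\section{Results for the Delta Rule} \label{sec:delta}

For $K = 1$ and $K = 2$, we can solve \Cref{eq:tree} and give small recurrences which attain the optimum. Define $\phi$ and $\psi$ on $[0, \alpha]$ as the positive solutions of
\begin{align} \label{eq:curves}
\frac{1}{\phi(s)} = 1 + \int_0^s \frac{dt}{\sigma^2 + \phi(t)} \,, \qquad \frac{1}{\psi(s)} = \frac{1}{\phi(\alpha - s)} + \int_0^s \frac{dt}{\sigma^2 + \psi(t)} \,.
\end{align}
The \textit{delta rule} starts from $\widehat\Theta_0 = 0$, updates $\widehat\Theta_t = (I - \eta_t x_t x_t^\top) \widehat\Theta_{t-1} + \eta_t x_t y_t^\top$, and outputs $\widehat\Theta_n^\top q$. It has $dk$ states.

\begin{theorem}[Optimality of the Delta Rule] \label{thm:delta}
Suppose $dk \le m = o(d^2)$. Then $\OPT(m) \to \egen_1 = \phi(\alpha)$. The delta rule with suitable deterministic step sizes is asymptotically optimal, and its $L^2$ distance to any other asymptotically optimal sequence tends to $0$.
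\end{theorem}

The hypothesis forces $k = o(d)$. When $k$ is proportional to $d$, a second $d \times d$ matrix costs only a constant factor, and the answer changes. For $1 \le j \le M+1$, define the discrete versions of \Cref{eq:curves}:
\begin{align} \label{eq:discrete}
\frac{1}{\phi_j} = 1 + a \sum_{i < j} \frac{1}{\sigma^2 + \phi_i} \,, \qquad \frac{1}{\psi_j} = 1 + a \sum_{i < j} \gamma_i^{\downarrow} + a \sum_{j < i \le M} \gamma_i^{\uparrow} \,,
\end{align}
where $\gamma_i^{\downarrow} = 1/(\sigma^2 + \psi_i)$ and $\gamma_i^{\uparrow} = 1/(\sigma^2 + \phi_{M+1-i})$. Let $\beta_i^{\downarrow} = 1 - \sigma^2 \gamma_i^{\downarrow}$ and $\beta_i^{\uparrow} = 1 - \sigma^2 \gamma_i^{\uparrow}$. The \textit{two-sided delta rule} with $M$ chunks starts from $P_0 = 0 \in \R^{d \times d}$ and $V_0 = 0 \in \R^{d \times k}$, updates
\begin{align}
P_j &= P_{j-1} - \beta_j^{\downarrow} W_j (I + P_{j-1}) - \beta_j^{\uparrow} P_{j-1} W_j \,, \label{eq:P} \\
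V_j &= V_{j-1} - \beta_j^{\downarrow} W_j V_{j-1} + (\gamma_j^{\downarrow} I + \gamma_j^{\uparrow} P_{j-1}) G_j \,, \label{eq:V}
\end{align}
and outputs $\psi_{M+1} V_M^\top q$. The updates are affine in $(P, V)$, and $W_j$ and $G_j$ are sums over tokens. We can thus run the rule one token at a time, keeping a frozen copy and a running copy of $(P, V)$. This is a linear recurrence with $2(d^2 + dk)$ states, for every $M$.

\begin{theorem}[Optimality of the Two-Sided Delta Rule] \label{thm:twosided}
Suppose $2(d^2 + dk) \le m = o(d^3 k)$. Then $\OPT(m) \to \egen_2 = \psi(\alpha)$, and $\psi(\alpha) < \phi(\alpha)$. The two-sided delta rule, with $M \to \infty$ sufficiently slowly, is asymptotically optimal. Its $L^2$ distance to any other asymptotically optimal sequence tends to $0$.
\end{theorem}

The proofs are in \Cref{app:delta}. Multiplying $P$ on the right lets a new label interact with earlier inputs in reverse order. The rule therefore resembles a backward sweep followed by a forward sweep, as in the symmetric Kaczmarz method \citep{bjorck1979}, even though it reads the prompt once.

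Written in terms of $1/\phi$ and $1/\psi$, \Cref{eq:curves} depends continuously on $\sigma \geq 0$. At $\sigma = 0$ its solution is $1/\phi(s) = \exp(s)$ and $1/\psi(s) = \exp(\alpha) \cosh s$. Together with \Cref{eq:ediag}, this gives \Cref{eq:low_noise}. Choosing $\alpha$ with $\exp(\alpha) > 1 + \alpha + \cdots + \alpha^K$, and then $\sigma$ small, we obtain a separation between the two kinds of transition.

\begin{corollary}
Let $k = 1$. For every $K \geq 1$ there are $\alpha, \sigma > 0$ such that, for large $d$, the delta rule with $d$ states has smaller loss than every diagonal recurrence with $d^K$ states, by a constant margin.
\end{corollary}

\section{Conclusion}

We have determined the best in-context linear regression performance of one linear recurrent layer between successive thresholds of the state size. Diagonal layers implement a fixed number of GD steps. General layers implement a sum over walks of bounded width, whose first two cases are the delta rule and the two-sided delta rule. These results are asymptotic, and they assume positive noise and a readout which is linear in the state. They do not cover stacks of recurrent layers with nonlinearities between them, and they do not say whether training finds the optimum.

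Two ranges of the state size remain open. One is the transition at $m \asymp m_K$. The other arises for diagonal recurrences when $k \to \infty$, and lies between $d^K$ and $d^K k$ for even $K \geq 2$. The second range is tied to fast matrix multiplication. For $k = d$, a bilinear algorithm which computes $SG$ with $r$ multiplications gives two steps of GD with $O(r + d^2)$ diagonal states, by \Cref{lem:product}. Showing that one step is still optimal with $d^{2 + \delta}$ states would therefore prove that the exponent of matrix multiplication exceeds $2$.

\begin{thebibliography}{99}
\small
\bibitem[Ahn et~al.(2023)]{ahn2023} K.~Ahn, X.~Cheng, H.~Daneshmand, and S.~Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. \emph{NeurIPS}, 2023.
\bibitem[Bai and Silverstein(2010)]{bai2010} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
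\bibitem[Bj{\"o}rck and Elfving(1979)]{bjorck1979} {\AA}.~Bj{\"o}rck and T.~Elfving. Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations. \emph{BIT}, 1979.
\bibitem[Cirone et~al.(2024)]{cirone2024} N.~Muca Cirone, A.~Orvieto, B.~Walker, C.~Salvi, and T.~Lyons. Theoretical foundations of deep selective state-space models. \emph{NeurIPS}, 2024.
\bibitem[Dicker(2016)]{dicker2016} L.~H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22(1):1--37, 2016.
\bibitem[Gu and Dao(2023)]{gu2023} A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
\bibitem[Honig and Xiao(2001)]{honig2001} M.~L. Honig and W.~Xiao. Performance of reduced-rank linear interference suppression. \emph{IEEE Transactions on Information Theory}, 2001.
\bibitem[Khrulkov et~al.(2018)]{khrulkov2018} V.~Khrulkov, A.~Novikov, and I.~Oseledets. Expressive power of recurrent neural networks. \emph{ICLR}, 2018.
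\bibitem[Li et~al.(2024)]{li2024} Y.~Li, A.~S. Rawat, and S.~Oymak. Fine-grained analysis of in-context linear estimation: Data, architecture, and beyond. \emph{NeurIPS}, 2024.
\bibitem[Li et~al.(2025)]{li2025} Y.~Li, D.~A. Tarzanagh, A.~S. Rawat, M.~Fazel, and S.~Oymak. Gating is weighting: Understanding gated linear attention through in-context learning. arXiv preprint, 2025.
\bibitem[Mahankali et~al.(2023)]{mahankali2023} A.~Mahankali, T.~B. Hashimoto, and T.~Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576, 2023.
\bibitem[Malioutov et~al.(2006)]{malioutov2006} D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \emph{JMLR}, 2006.
\bibitem[Merrill et~al.(2024)]{merrill2024} W.~Merrill, J.~Petty, and A.~Sabharwal. The illusion of state in state-space models. \emph{ICML}, 2024.
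\bibitem[Montanari and Wein(2022)]{montanari2022} A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv preprint, 2022.
\bibitem[Nisan(1991)]{nisan1991} N.~Nisan. Lower bounds for non-commutative computation. \emph{STOC}, 1991.
\bibitem[Nisan and Wigderson(1996)]{nisan1996} N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity}, 1996.
\bibitem[OpenAI(2026)]{openai2026} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, \url{github.com/openai/math}, 2026.
\bibitem[Opper(1998)]{opper1998} M.~Opper. A Bayesian approach to on-line learning. In \emph{On-Line Learning in Neural Networks}. Cambridge University Press, 1998.
\bibitem[Pedregosa and Scieur(2020)]{pedregosa2020} F.~Pedregosa and D.~Scieur. Acceleration through spectral density estimation. \emph{ICML}, 2020.
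\bibitem[Schlag et~al.(2021)]{schlag2021} I.~Schlag, K.~Irie, and J.~Schmidhuber. Linear transformers are secretly fast weight programmers. \emph{ICML}, 2021.
\bibitem[Sharan et~al.(2019)]{sharan2019} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem[Siems et~al.(2025)]{siems2025} J.~Siems et~al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. arXiv preprint, 2025.
\bibitem[Sohn and Wein(2025)]{sohn2025} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem[Tumma et~al.(2026)]{tumma2026} N.~Tumma, N.~Loo, and D.~Rus. Preconditioned DeltaNet: Curvature-aware sequence modeling for linear recurrences. arXiv:2604.21100, 2026.
\bibitem[von Oswald et~al.(2023)]{vonoswald2023} J.~von Oswald et~al. Transformers learn in-context by gradient descent. \emph{ICML}, 2023.
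\bibitem[von Oswald et~al.(2025)]{vonoswald2025} J.~von Oswald et~al. MesaNet: Sequence modeling by locally optimal test-time training. arXiv:2506.05233, 2025.
\bibitem[Wang et~al.(2025)]{wang2025} K.~A. Wang, J.~Shi, and E.~B. Fox. Test-time regression: A unifying framework for designing sequence models with associative memory. arXiv preprint, 2025.
\bibitem[Yang et~al.(2024a)]{yang2024gla} S.~Yang, B.~Wang, Y.~Shen, R.~Panda, and Y.~Kim. Gated linear attention transformers with hardware-efficient training. \emph{ICML}, 2024.
\bibitem[Yang et~al.(2024b)]{yang2024delta} S.~Yang, B.~Wang, Y.~Zhang, Y.~Shen, and Y.~Kim. Parallelizing linear transformers with the delta rule over sequence length. \emph{NeurIPS}, 2024.
\bibitem[Zhang et~al.(2023)]{zhang2023} R.~Zhang, S.~Frei, and P.~L. Bartlett. Trained transformers learn linear models in-context. arXiv:2306.09927, 2023.
\bibitem[Zhou et~al.(2026)]{zhou2026} C.~Zhou, H.~Li, Y.~Liu, J.~Lin, D.~Ge, and Y.~Ye. OSDN: Improving delta rule with provable online preconditioning in linear attention. arXiv:2605.13473, 2026.
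\end{thebibliography}

\newpage
\appendix

\section{Missing Proofs from \Cref{sec:diag}} \label{app:diag}

\begin{proof}[Proof of \Cref{lem:gd}]
Let $P$ be a polynomial of degree at most $K - 1$. Averaging over $q$, $\Theta$ and the noise, the loss of $G^\top P(S) q$ is $\frac1d \E \tr [(I - S P(S))^2 + \sigma^2 S P(S)^2]$. By \Cref{eq:mp}, $s \, \mu_\alpha(ds) = \alpha \, \nu(ds)$, where $\nu$ is the semicircle law with mean $1 + \alpha$ and variance $\alpha$. The loss therefore converges to
\begin{align} \label{eq:poly_loss}
1 - \alpha \int \big( 2 P(s) - (s + \sigma^2) P(s)^2 \big) \, \nu(ds) \,.
\end{align}
The orthonormal polynomials of $\nu$ are rescaled Chebyshev polynomials of the second kind. In this basis, the form $\int (s + \sigma^2) P^2 d\nu$ is given by the $K \times K$ tridiagonal matrix with diagonal entries $1 + \alpha + \sigma^2$ and off-diagonal entries $\sqrt{\alpha}$. The minimum of \Cref{eq:poly_loss} is thus $1 - \alpha t_K$, where $t_K$ is the top left entry of the inverse of this matrix. The Schur complement formula gives $t_{K+1} = 1/(1 + \alpha + \sigma^2 - \alpha t_K)$, with $t_0 = 0$. So $1 - \alpha t_K$ satisfies \Cref{eq:ediag}, and the minimum is $\ediag_K$.

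At the minimizer, $Q(s) = 1 - (s + \sigma^2) P(s)$ is orthogonal under $\nu$ to all polynomials of degree less than $K$, and $Q(-\sigma^2) = 1$. Hence $Q$ is a nonzero multiple of the orthogonal polynomial of degree $K$, whose roots are $1 + \alpha + 2\sqrt{\alpha} \cos \frac{i\pi}{K+1}$. This gives $Q(s) = \prod_i (1 - \eta_i (s + \sigma^2))$ with $\eta_i$ as in \Cref{eq:steps}. The gradient of the ridge objective is $(S + \sigma^2 I) \widehat\Theta - G$, so $P(S) G$ is exactly the stated GD iterate.
\end{proof}

For the next two proofs we record some moments. The $W_j$ are independent, symmetric and centered. For a deterministic $D \in \R^{d \times d}$, the formula for Gaussian fourth moments gives
\begin{align} \label{eq:moments}
\E[W_j D W_j] = \frac{a_d}{d} \big( D^\top + \tr(D) I \big) \,, \qquad \E\big[\tr(W_j D)^2\big] \le \frac{2 a_d}{d} \|D\|_F^2 \,.
\end{align}
In particular $\E W_j^2 = \bar a I$, where $\bar a = a_d (1 + 1/d) \to a$. Thus, if $Y$ is a product of $r$ distinct matrices $W_j$ and $p$ is simple, then
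\begin{align} \label{eq:isotropy}
\E[Y^\top Y] = \E[Y Y^\top] = \bar a^r I \,, \qquad \E[u_p u_p^\top] = \bar a^{|p|} I \,.
\end{align}
Finally, given the inputs and $o$, the $\zeta_j$ are independent and centered, with covariances $S_j / d$.

\begin{proof}[Proof of \Cref{lem:residual}]
From \Cref{eq:tree}, we have $0 < \epsilon_p \le 1$, $|\lambda_p| \le 1$ and $|c_{pj}| \le \sigma^{-2}$, as well as
\begin{align} \label{eq:normal}
\lambda_p = - c_p - a \sum_{j :\, pj \in \calT} c_{pj} \,, \qquad \lambda_p + \lambda_{pj} = \sigma^2 c_{pj} \,.
\end{align}

\textbf{The Term $R_0$.} Define $\zeta_0$ like the other $\zeta_j$, but with a sum over the gap tokens. Let
\begin{align}
\xi = w - \frac{1}{\sigma} \sum_{j=0}^M \zeta_j \,, \qquad U = \sum_{p \in \calP} \lambda_p u_p \,, \qquad R_0 = \xi^\top U \,.
\end{align}
Let $g$ be column $o$ of $G$, so that $g = Sw + \sigma \sum_{j=0}^M \zeta_j$. Then $\sigma^2 \xi = (S + \sigma^2 I) w - g$. Given the tokens, $q$ and $o$, the mean of $w$ is the ridge solution $(S + \sigma^2 I)^{-1} g$. So $\xi$ has conditional mean zero. Since $U$ is a function of the inputs and $q$, and $R_0$ is square-integrable, we get $\ip{R_0}{F} = 0$ for every predictor $F$.

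\textbf{Matching the Coefficients.} Coordinate $o$ of $G_j^\top u_p$ is $w^\top u_{pj} + a_d \, w^\top u_p + \sigma Z_{pj}$. Therefore
\begin{align} \label{eq:R_expand}
R = \sum_{p \in \calP} \Big( - c_p - a_d \sum_{j :\, pj \in \calP} c_{pj} \Big) w^\top u_p - \sigma \sum_{pj \in \calP} c_{pj} Z_{pj} \,.
\end{align}
For a letter $j$ of a simple word $p$, let $\Delta_{p,j} = \zeta_j^\top u_p - Z_p$ if $j$ is the last letter, and $\Delta_{p,j} = \zeta_j^\top u_p$ otherwise. Sorting the terms $\zeta_j^\top u_p$ of $R_0$ by whether $j$ occurs in $p$ gives
\begin{align}
R_0 = \sum_{p \in \calP} \lambda_p w^\top u_p - \frac1\sigma \Big( \sum_{pj \in \calP} (\lambda_p + \lambda_{pj}) Z_{pj} + \sum_{pj \in \partial\calP} \lambda_p Z_{pj} + \sum_{p \in \calP} \sum_{j \in p} \lambda_p \Delta_{p,j} + \zeta_0^\top U \Big) \,.
\end{align}
Subtract this from \Cref{eq:R_expand} and apply \Cref{eq:normal}. The terms $Z_{pj}$ with $pj \in \calP$ cancel, and the claimed decomposition holds with
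\begin{align} \label{eq:R1}
R_1 = \frac1\sigma \sum_{p \in \calP} \sum_{j \in p} \lambda_p \Delta_{p,j} + a \sum_{p \in \calP} \Big( \sum_{j \in p :\, pj \in \calT} c_{pj} \Big) w^\top u_p + (a - a_d) \sum_{pj \in \calP} c_{pj} w^\top u_p + \frac1\sigma \zeta_0^\top U \,.
\end{align}
By \Cref{eq:isotropy}, $\|w^\top u_p\|^2 = \bar a^{|p|}$, so the third term tends to $0$ in $L^2$. The fourth does too, since $\zeta_0$ is independent of $U$, $\E[\zeta_0 \zeta_0^\top] = o(1/d) I$, and $\E \|U\|_2^2 = O(d)$.

\textbf{Walks Which Revisit a Chunk.} We claim that if $|p| = \ell$, then
\begin{align} \label{eq:Delta}
\limsup_{d \to \infty} \|\Delta_{p,j}\|^2 \le 2 a^{\ell + 1} \,.
\end{align}
First suppose $p = p'j$. Then $\Delta_{p,j} = \zeta_j^\top (W_j - I) u_{p'}$, and so
\begin{align}
\|\Delta_{p,j}\|^2 = \frac{\bar a^{\ell - 1}}{d} \, \E \tr\big[ S_j (W_j - I)^2 \big] \longrightarrow a^{\ell - 1} \int s (s - 1 - a)^2 \, \mu_a(ds) = a^{\ell + 1} \,.
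\end{align}
Otherwise, $u_p = W_{j_\ell} Y W_j u_{p'}$, where $Y$ is a product of $\ell - 2 - |p'|$ further matrices. By \Cref{eq:moments} and $S_j \preceq \tr(S_j) I$, we have $\E[W_{j_\ell} S_j W_{j_\ell} \mid S_j] \preceq \frac{2 a_d}{d} \tr(S_j) I$. Averaging over the noise, then over $W_{j_\ell}$, and then over $Y$ and $u_{p'}$, we get
\begin{align}
\|\Delta_{p,j}\|^2 \le 2 a_d \, \bar a^{\ell - 2} \, \E \Big[ \frac{\tr S_j}{d} \cdot \frac{\tr W_j^2}{d} \Big] \longrightarrow 2 a^{\ell + 1} \,.
\end{align}
This proves \Cref{eq:Delta}.

\textbf{Summing over Walks.} Let $\Gamma = 3 \cdot 2^K$. A set of $\ell$ letters has at most $\Gamma^\ell$ orderings of width at most $K$. To see this, view the ordering as a path, and scan the letters in increasing order while keeping a list of the edges which cross the current cut. The list has at most $K$ entries. At each letter, record which listed edges end there, and whether $0$, $1$ or $2$ new edges begin. The edge left at the end goes to the query. These records determine the path, and hence the word.

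The terms $\Delta_{p,j}$ and $\Delta_{p',j'}$ are orthogonal if $j \neq j'$, by the sign symmetry of the noise. They are also orthogonal if $j = j'$ and $p, p'$ have different sets of letters, since their product is then linear in some $W_i$ which is independent of the other factors. We apply the triangle inequality within each group having the same $j$ and the same set of letters. Using $\binom{M}{\ell} a^\ell \le \alpha^\ell / \ell!$, the squared norm of the first term of \Cref{eq:R1} has limit superior at most
\begin{align}
\frac{1}{\sigma^2} \sum_{\ell \geq 1} \binom{M}{\ell} \, \ell \, \Gamma^{2\ell} \cdot 2 a^{\ell + 1} \le \frac{2a}{\sigma^2} \sum_{\ell \geq 1} \frac{\ell \, (\Gamma^2 \alpha)^\ell}{\ell!} \le \frac{C}{M} \,.
\end{align}
The variables $w^\top u_p$ are likewise orthogonal for different sets of letters. The corresponding bound for the second term of \Cref{eq:R1} is $\sum_\ell \binom{M}{\ell} \Gamma^{2\ell} (a \ell / \sigma^2)^2 a^\ell \le C/M^2$. This completes the proof.
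\end{proof}

\begin{proof}[Proof of \Cref{lem:rank}]
We first bound the correlation of $Z_p$ with a single product. Cut the expression $Z_p = \zeta_{j_\ell}^\top W_{j_{\ell-1}} \cdots W_{j_1} q$ at its $\kappa$ crossings. This gives
\begin{align} \label{eq:pieces}
Z_p = \omega^\top Y_{\kappa - 1} \cdots Y_1 u \,,
\end{align}
where the pieces $u, Y_1, \ldots, Y_{\kappa-1}, \omega$ use disjoint sets of chunks, taken alternately from the right and the left. Here $u$ and $\omega$ are $q$ and $\zeta_{j_\ell}$, each multiplied by zero or more of the $W_j$. Each $Y_i$ is a nonempty product of the $W_j$. If $\kappa$ is even, then $\omega$ is a function of the right variables. If $\kappa$ is odd, we split it further as $\omega = \Omega \, \mathbf{e}_o$. The matrix $\Omega \in \R^{d \times k}$ lists the values of $\omega$ for the $k$ choices of $o$ and is a left piece, and the basis vector $\mathbf{e}_o$ is a right piece. In both cases all the pieces are independent.

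For a random array $T$, let $\rho(T)$ be the operator norm of $\E[\mathrm{vec}(T) \mathrm{vec}(T)^\top]$. By \Cref{eq:isotropy} and the independence of the noise coordinates,
\begin{align}
\rho(u) \le C_M \,, \qquad \rho(\omega) \le C_M / d \,, \qquad \rho(\Omega) \le C_M / d \,, \qquad \rho(\mathbf{e}_o) = 1/k \,.
\end{align}
Writing $Y_i = W_j Y'$, \Cref{eq:moments} and \Cref{eq:isotropy} give $\E[\tr(Y_i D)^2] \le \frac{2a_d}{d} \E \|Y' D\|_F^2 \le \frac{C_M}{d} \|D\|_F^2$. Thus $\rho(Y_i) \le C_M / d$.

Let $\Phi$ and $\Psi$ be the tensor products of the left pieces and of the right pieces. Each summation index in \Cref{eq:pieces}, including the index in $[k]$ when $\kappa$ is odd, occurs in one left piece and one right piece. So $Z_p = \mathrm{vec}(\Phi)^\top \mathrm{vec}(\Psi)$ for a suitable ordering of the indices. Since $\rho$ is multiplicative over independent tensor factors, $\rho(\Phi) \rho(\Psi) \le C_M / m_\kappa$. By Cauchy--Schwarz, $\|\E[f \, \mathrm{vec}(\Phi)]\|_2 \le \|f\| \sqrt{\rho(\Phi)}$, and similarly for $\Psi$. Hence, for square-integrable functions $f$ of the left variables and $f'$ of the right variables,
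\begin{align} \label{eq:rank_one}
|\E[f f' Z_p]| = \big| \E[f \, \mathrm{vec}(\Phi)]^\top \, \E[f' \, \mathrm{vec}(\Psi)] \big| \le \frac{C_M}{\sqrt{m_\kappa}} \|f\| \, \|f'\| \,.
\end{align}

Now condition on $\Theta$ and the gap tokens. This does not change the law of the left and right variables, and $Z_p$ is a function of these variables alone. Almost surely, $F$ has a finite conditional $L^2$ norm, which we denote by $\|F\|_*$. For almost every value of the right variables, $F$ is a square-integrable function of the left variables which lies in the span of $r$ fixed functions. Let $f_1, \ldots, f_{r'}$, with $r' \le r$, be an orthonormal basis for the square-integrable functions in this span. Then $F = \sum_i f_i f_i'$, where the $f_i'$ are functions of the right variables and $\sum_i \|f_i'\|^2 = \|F\|_*^2$. By \Cref{eq:rank_one} and Cauchy--Schwarz, the conditional expectation of $F Z_p$ is at most $C_M \sqrt{r / m_\kappa} \, \|F\|_*$ in absolute value. The lemma follows because $\E \|F\|_* \le \|F\|$.
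\end{proof}

\section{Missing Proofs from \Cref{sec:general}} \label{app:general}

\begin{proof}[Proof of \Cref{lem:replace_general}]
We first construct $F^*$. The number of words in $\calP$ is at most $C_M$, so it suffices to compute the matrix $W_{j_1} \cdots W_{j_{\ell-1}} G_{j_\ell} \in \R^{d \times k}$ for one simple word $p$ of width at most $K$. In coordinates, this matrix has one index in $[d]$ for each edge of the walk, and one output index in $[k]$ attached to the last letter.

For $0 \le r \le M$, let $T_r$ be the array obtained by multiplying the factors whose letters are at most $r$, and summing over the indices of the edges which have both ends in $[r]$. An empty product is $1$. The array $T_r$ has one free index for each edge crossing the cut $[r]$. It has the output index exactly when the number of these edges is odd. So it has $m_{\cross(p, [r])}$ entries, which is at most $m_K$ because $k \le d$ makes \Cref{eq:thresholds} nondecreasing. The array $T_M$ is the desired matrix.

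If $r$ does not occur in $p$, then $T_r = T_{r-1}$. Otherwise, $T_r$ is a bilinear function of $T_{r-1}$ and either $W_r$ or $G_r$. In this case $T_r = \sum_t \Lambda_r(v_t) T_{r-1}$, where the sum is over chunk $r$ and each $\Lambda_r(v_t)$ is a linear map. We give $T_r$ its own register, which starts at $0$, receives $\Lambda_r(v_t) T_{r-1}$ at each token of chunk $r$, and is unchanged at other times. This is a linear recurrence with at most $1 + M m_K$ states, which proves the first claim.

For the second claim, we check properties (a) and (b) from the proof of \Cref{lem:replace}. Property (b) follows from the construction and $m_K = o(m_{K+1})$. For (a), let $p \in \partial \calP$. It has width greater than $K$, and it extends a word of width at most $K$ by one step. So $\cross(p, [r]) = K+1$ for some $r$. Take $J = [r]$, and fix $\Theta$ and the gap tokens. The state at the end of period $r$ is a function of the left variables. The output is an affine function of this state, whose coefficients are functions of the right variables. Hence the $J$-rank is at most $m + 1$. The rest of the proof of \Cref{lem:replace} applies unchanged.
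\end{proof}

\begin{proof}[Proof of \Cref{thm:general}]
Suppose $m / m_K \to \infty$ and $m = o(m_{K+1})$. For each fixed $M$ and all large $d$, $F^*$ is a recurrence with at most $m$ states. By \Cref{lem:replace_general},
\begin{align}
\limsup_{d \to \infty} \big| \OPT(m) - \egen_{K,M} \big| \le C/\sqrt{M} \,.
\end{align}
Such sequences $m$ exist for every $K$: take $k = 1$ and $m = \lceil d^{K + 1/2} \rceil$. It follows that $\egen_{K,M}$ is a Cauchy sequence in $M$, that it converges at the stated rate, and that $\OPT(m) \to \egen_K$.

It remains to prove strict monotonicity. Let $M$ be even. Write $\epsilon_p$ for the values on $\calT = \calT_{K,M}$ and $\epsilon_p'$ for the values on $\calT' = \calT_{K+1,M}$. Let $\gamma_p = 1/(\sigma^2 + \epsilon_p)$ for $p \in \calT$, and $\gamma_p = 0$ for other words. Define $\gamma_p'$ in the same way, and let $D_p = \gamma_p' - \gamma_p$. For $p \in \calT$,
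\begin{align}
\frac{1}{\epsilon_p'} - \frac{1}{\epsilon_p} = a \sum_{j=1}^M D_{pj} \,.
\end{align}
Induction from the leaves shows that $D_p \geq 0$ for all $p$. Both reciprocals lie in $[1, 1 + \alpha/\sigma^2]$. On this interval, the map $x \mapsto x/(1 + \sigma^2 x)$, which sends $1/\epsilon_p$ to $\gamma_p$, has derivative at least $\theta = (1 + \sigma^2 + \alpha)^{-2}$. So $D_p \geq \theta a \sum_j D_{pj}$ for $p \in \calT$.

Consider the $(M/2)^{K+1}$ words of length $K+1$ which alternate between the first and second halves of $[M]$, beginning with the first half. They have width exactly $K+1$, and their proper prefixes lie in $\calT$. Each of them has $D_p = \gamma_p' \geq 1/(1 + \sigma^2)$. Therefore
\begin{align}
D_\emptyset \geq \frac{(\theta \alpha / 2)^{K+1}}{1 + \sigma^2} \,.
\end{align}
This bound does not depend on $M$, so $\egen_{K+1} < \egen_K$.
\end{proof}

\section{Missing Proofs from \Cref{sec:delta}} \label{app:delta}

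In terms of the reciprocals of $\phi$ and $\psi$, the integrand in \Cref{eq:curves} is $x \mapsto x/(1 + \sigma^2 x)$. This function is nonnegative and $1$-Lipschitz on $[0, \infty)$, so both equations have unique solutions. \Cref{eq:discrete} replaces the integrals by Riemann sums with step $a$. By Gr\"onwall's inequality, applied first to $\phi$ and then to $\psi$,
\begin{align} \label{eq:euler}
\phi_{M+1} \to \phi(\alpha) \quad \text{and} \quad \psi_{M+1} \to \psi(\alpha) \qquad \text{as } M \to \infty \,.
\end{align}

\begin{proof}[Proof of \Cref{thm:delta}]
A walk starts at $M+1$, so any upward step crosses a cut for at least the second time. Thus $\calT_{1,M}$ consists of the strictly decreasing words. By \Cref{eq:tree}, $\epsilon_p = \phi_j$, where $j$ is the last letter of $p$, and $j = M+1$ for the empty word. \Cref{eq:euler} gives $\egen_1 = \phi(\alpha)$. Since $m_1 + m = o(m_2)$, \Cref{lem:replace_general} gives $\liminf \OPT(m) \geq \phi(\alpha)$.

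For the upper bound, let $L_t = \frac1k \E \|\widehat\Theta_t - \Theta\|_F^2$ be the loss of the delta rule after $t$ tokens. Since $\E[(x_t x_t^\top)^2] = (d+2) I$,
\begin{align}
L_t = \big(1 - 2\eta_t + (d+2) \eta_t^2\big) L_{t-1} + d \sigma^2 \eta_t^2 \,, \qquad L_0 = 1 \,.
\end{align}
Choose $\eta_t = L_{t-1} / ((d+2) L_{t-1} + d\sigma^2)$. Then $L_t \in (0, 1]$ and
\begin{align}
L_t = L_{t-1} - \frac{L_{t-1}^2}{(d+2) L_{t-1} + d \sigma^2} = L_{t-1} - \frac1d \cdot \frac{L_{t-1}^2}{\sigma^2 + L_{t-1}} + O(d^{-2}) \,.
\end{align}
This is Euler's method with step $1/d$ for $\phi' = -\phi^2/(\sigma^2 + \phi)$, which is the first equation of \Cref{eq:curves}. Hence $L_n \to \phi(\alpha)$. The last claim follows from \Cref{eq:parallelogram}, since the lower bound also holds with $2m$ states.
\end{proof}

\begin{proof}[Proof of \Cref{thm:twosided}]
We claim that $\calT_{2,M}$ consists of the words which strictly decrease and then strictly increase, where the increasing part may be empty. Such words have width at most $2$. Any other word with distinct consecutive letters has a position with $j_{i-1} < j_i > j_{i+1}$. The cut $[j_i - 1]$ is then crossed by the two steps at $j_i$, and also on the way from the query to $j_{i-1}$. This proves the claim.

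Call a letter of a word \textit{down} or \textit{up} according to the step which enters it. After an up letter $j$, the word can continue with any up letter $i > j$. After a down letter $j$, it can continue with any down letter $i < j$ or any up letter $i > j$. Comparing \Cref{eq:tree} with \Cref{eq:discrete}, we find that $\epsilon_p = \phi_{M+1-j}$ if $p$ ends with the up letter $j$, that $\epsilon_p = \psi_j$ if $p$ ends with the down letter $j$, and that $\epsilon_\emptyset = \psi_{M+1}$. Thus $\egen_2 = \psi(\alpha)$ by \Cref{eq:euler}, and $\psi(\alpha) < \phi(\alpha)$ by \Cref{thm:general}.

We next show that the two-sided delta rule computes $F^*$. By \Cref{eq:tree}, $F^* = \psi_{M+1} V^\top q$, where $V$ is the sum, over nonempty words $(j_1, \ldots, j_\ell) \in \calP$, of
\begin{align} \label{eq:term}
(-\beta_{j_1} W_{j_1}) \cdots (-\beta_{j_{\ell-1}} W_{j_{\ell-1}}) \, \gamma_{j_\ell} G_{j_\ell} \,.
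\end{align}
Here each coefficient carries the arrow of its letter. Let $V_j$ be the same sum, restricted to words with letters in $[j]$. Define $P_j$ like $V_j$, but with the last factor of \Cref{eq:term} replaced by $-\beta_{j_\ell} W_{j_\ell}$. A word in $\calP$ with largest letter $j$ has exactly one of three forms. It is the single down letter $j$, or the down letter $j$ followed by $p$, or $p$ followed by the up letter $j$. In the last two cases, $p$ is an arbitrary nonempty word in $\calP$ with letters in $[j-1]$, and its letters keep their arrows. Summing over the three forms gives \Cref{eq:P} and \Cref{eq:V}.

Finally, $m_2 + m = o(m_3)$, so \Cref{lem:replace_general} applies with $K = 2$. It gives $\liminf \OPT(m) \geq \psi(\alpha)$, and $\limsup |L(F^*) - \psi_{M+1}| \le C/\sqrt{M}$ for each fixed $M$. The rule uses $2(d^2 + dk) \le m$ states for every $M$, so its loss tends to $\psi(\alpha)$ within the class when $M \to \infty$ slowly enough. The last claim again follows from \Cref{eq:parallelogram}.
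\end{proof}

\end{document}
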